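# Damping Limits of Fixed-Order Two-Mass Controllers That Remain Stable When Adaptation Is Frozen

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive controller of an undamped two-mass drive can assign any damping ratio once excitation has revealed the parameters. We determine how much of this freedom survives if the loop, linearized at rest, must also have no unstable pole when the estimates are wrong. (*i*) For every controller of order $n$, passive or not, uncertainty in the motor inertia alone imposes an explicit bound on the nominal damping ratio. (*ii*) If all positive parameters are admitted, the bound is attained for every even $n$ and every load-to-motor inertia ratio $R$. The optimum is

$$\min\Big\{1,\ \sigma\cot\frac{2\operatorname{arccot}\sigma}{n+2}\Big\},\qquad \sigma^2=\frac{\sqrt{1+R}-1}{2}.$$

(*iii*) If only the motor inertia is uncertain, within a bounded interval, the least order that exceeds a prescribed damping ratio is determined to within three. For light loads its sharp asymptotics are also found when all three parameters range over a compact box. In particular, no fourth-order controller that is stable for all drives reaches the damping ratio $0.7$ when $R\le0.43$.

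## I. Introduction

A motor that drives its load through an elastic shaft has a torsional mode, which the speed controller must damp from motor-side signals. Glushchenko and Lastochkin [1] treat this problem with all three mechanical parameters unknown. They combine a PI law, a third-order observer and an identifier. Under finite excitation, their scheme is designed to converge to a loop with any prescribed damping ratio.

That guarantee does not cover the periods in which the estimates are wrong and no informative data are being processed. In the experiment of [1], the load changes at $t=11$ and the drive vibrates until adaptation restarts at $t\approx19$. The natural improvement is a scheme that needs excitation only for good damping and is stable without it. This raises two questions.

- **Q1.** How much damping can such a scheme assign with a controller of given order?
- **Q2.** How much do prior bounds on the parameters help?

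For particular structures the attainable damping is known. Let $R$ be the ratio of load inertia to motor inertia. Proportional feedback gives at most $(\sqrt{1+R}-1)/2$, by the pole–zero formula for collocated control [4]. The double-pole PI tuning gives $\sqrt R/2$ [2], [3]. Decay rates have also been optimized for specific shunt circuits [5] and double-mass absorbers [6]. These results do not bound other controllers.

Among results on whole controller classes, Scruggs [7] reduces $H_2$ optimization over passive feedback to a convex problem. Henrion and Overton [8] optimize the decay rate of a non-collocated two-mass system at fixed order. They impose no robustness constraint, and the rate is then unbounded from order three on. Tannenbaum [10] and Khargonekar and Tannenbaum [11] express robustness to a real parameter as omission of two rays by a closed-loop function, and solve the resulting interpolation problem without an order constraint.

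We use the omitted-ray formulation together with constraints on the order and on the nominal poles. The contributions are as follows.

- **C1.** A damping bound for all controllers of a given order that tolerate an interval of motor inertias (Theorem 1). It assumes neither passivity nor a small inertia ratio.
- **C2.** The exact answer to **Q1** for every even order when all positive parameters are admitted, with an explicit optimal controller (Theorem 2).
- **C3.** An answer to **Q2**: the least order for a bounded interval of motor inertias, to within three, and its sharp light-load asymptotics for parameter boxes (Theorem 3 and Corollary 2).

Two further ideas come from earlier work. Lemma 2 is a form of the coupled-stability theorem of Colgate and Hogan [9]. Seeking an extremal function whose imaginary part has constant sign is suggested by the polynomial extremal problems of [12].

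Section II states the problem, Section III gives the results, and Section IV evaluates them on examples. The main proofs are in the appendices.

**Notation and Definitions.** $\mathbb R_>$ denotes the positive reals and $\mathbb C_+$ the open right half-plane. Rational functions have real coefficients. Such a function is *stable* if it is proper and its poles have negative real parts. It is *positive real* if it is analytic with nonnegative real part in $\mathbb C_+$.

**Definition 1.** *The damping ratio of a Hurwitz polynomial is the minimum of $-\operatorname{Re}s/|s|$ over its roots.*

We use one classical fact [14]: subtracting from a positive real function its principal parts at conjugate imaginary poles, or at infinity, leaves a positive real function.

## II. Problem Statement

The drive is that of [1]:

$$\theta_1\dot x_1=u-x_3,\qquad \theta_2\dot x_2=x_3-\delta,\qquad \theta_3\dot x_3=x_1-x_2,\qquad y=x_1. \tag{1}$$

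Here $x_1,x_2$ are the motor and load speeds, and $u,x_3,\delta$ are the motor, shaft and load torques. The parameter vector is $\theta\in\mathbb R_>^3$, and $R=\theta_2/\theta_1$. The transfer function from $u$ to $y$ is $1/Z_\theta$, where

$$Z_\theta(s)=\theta_1s+\frac{\theta_2s}{1+\theta_2\theta_3s^2}.$$

The reference $r$ and the torque $\delta$ are constant. The rest state $x=(r,r,\delta)$, $u=\delta$ is the same for every $\theta$, so it carries no information about the parameters.

**Assumption 1.** *Near rest the controller is $\dot z=f(z,y)$, $u=g(z,y)$, where $f,g$ are continuously differentiable, $f(z^*,r)=0$ and $g(z^*,r)=\delta$.*

The state $z$ may include estimates and filters. Let $-C(s)$ be the transfer function of the linearized controller, with $C=b/a$ in lowest terms and $a$ monic. Its *order* is $n=\deg a$. With its estimates frozen, the controller of [1] has order at most four.

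The closed-loop polynomial is

$$q_\theta=s(\theta_1\theta_2\theta_3s^2+\theta_1+\theta_2)\,a+(1+\theta_2\theta_3s^2)\,b. \tag{2}$$

Its roots are eigenvalues of the closed-loop Jacobian. A root in $\mathbb C_+$ therefore makes the rest state unstable [13, Theorem 4.7]. From now on, $\theta$ is the drive for which the controller is tuned, and $\theta'$ is any drive to which it may be connected.

**Definition 2.** *$C$ is safe on $\Theta\subset\mathbb R_>^3$ if no $q_{\theta'}$ with $\theta'\in\Theta$ has a root in $\mathbb C_+$. It is strictly safe if all these polynomials are Hurwitz. Its damping ratio is that of $q_\theta$, which is required to be Hurwitz.*

Safety is thus necessary for Lyapunov stability of the rest state throughout $\Theta$.

**Goal.** Find the largest damping ratio of a safe controller of given order. Equivalently, for $0<\xi<1$, find the least order $n^*(\Theta,\xi)$ of a safe controller whose damping ratio exceeds $\xi$.

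## III. Main Result

Rescale time so that $\theta_2\theta_3=1$. This changes neither damping ratios nor ratios of inertias. For Hurwitz $q_\theta$, introduce the stable function

$$F=\frac{\theta_2s}{Z_\theta+C}=\frac{\theta_2s(s^2+1)a}{q_\theta}=(s^2+1)-(s^2+1)^2Y,\qquad Y=\frac{\theta_1sa+b}{q_\theta}. \tag{3}$$

It satisfies

$$F=(s^2+1)+O\big((s^2+1)^2\big)\quad\text{at }s=\pm i, \tag{4}$$

$$F(0)=0,\qquad F(\infty)=R. \tag{5}$$

Conversely, let a stable $F$ of degree $N$ satisfy (4) and (5). Write it in lowest terms as $\theta_2s(s^2+1)a/q$, with $a$ monic of degree $N-3$. Then

$$b=\frac{q-\theta_2sa}{s^2+1}-\theta_1sa$$

is a polynomial by (4), and $\deg b\le N-3$ by (5). Hence

$$C=b/a=\theta_2s/F-Z_\theta \tag{6}$$

is a proper controller of order $N-3$ with $q_\theta=q$.

### A. Damping Bound

Fix $0\le\theta_1^-<\theta_1<\theta_1^+\le\infty$, and let only the motor inertia vary:

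$$\Theta_I=\{(\theta_1',\theta_2,\theta_3):\ \theta_1^-<\theta_1'<\theta_1^+\}.$$

Define

$$A_1=\frac{\theta_2}{\theta_1-\theta_1^-},\quad A_2=\frac{\theta_2}{\theta_1^+-\theta_1},\quad \kappa=\sqrt{(1+A_1)(1+A_2)},\quad \sigma=\sqrt{\frac{\kappa-1}{2}}. \tag{7}$$

On $\Theta_I$ we have $q_{\theta'}=q_\theta\,[1+(\theta_1'-\theta_1)F/\theta_2]$. Safety on $\Theta_I$ is therefore equivalent to

$$F(s)\notin(-\infty,-A_2)\cup(A_1,\infty)\qquad\text{for all } s\in\mathbb C_+. \tag{8}$$

We compare $F$ with a function that is real on the imaginary axis. Put $\Omega=-s^2$ and $\rho_j=A_j/(1+A_j)$, and let

$$D=(\Omega-1)^2-\rho_1\Omega^2-\rho_2,\qquad M=1-(1-\rho_1)\Omega,$$

$$F_0=\frac{(\Omega-1)(\rho_1\Omega+\rho_2)}{D}=(1-\Omega)-(1-\Omega)^2\frac MD. \tag{9}$$

The zeros of $D$ are $\Omega=\omega_\pm^2=(1\pm\sqrt{1-\kappa^{-2}})/(1-\rho_1)$, and $0<\omega_-<1<\omega_+$. With $\lambda=\sqrt{\omega_-\omega_+}$,

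$$\omega_\pm=\lambda e^{\pm\tau},\qquad \sinh\tau=\sigma,\qquad M\big|_{\Omega=\omega_\pm^2}=\mp\sqrt{1-\kappa^{-2}}. \tag{10}$$

Safety forces the closed-loop polynomial to gain a definite amount of phase between these two frequencies.

**Lemma 1.** *Let $C$ be safe on $\Theta_I$, let $q_\theta$ be Hurwitz, and let $\varphi(\omega)$ be the continuous argument of $q_\theta(i\omega)$ with $\varphi(0)=0$. Then*

$$\varphi(\omega_+)-\varphi(\omega_-)\ge\pi-\arctan\sigma. \tag{11}$$

*The proof is in Appendix A.*

Well-damped roots contribute little phase, so many of them are needed.

**Theorem 1.** *Let $C$ have order at most $n$, be safe on $\Theta_I$, and have damping ratio $\xi$. Write $n+3=2m+j$ with $j\in\{0,1\}$. Then*

$$2m\arctan\frac\sigma\xi+(j+1)\arctan\sigma\ge\pi. \tag{12}$$

*In particular, for $n=2m-2$,*

$$\xi\le\xi_m:=\sigma\cot\frac{\operatorname{arccot}\sigma}{m}. \tag{13}$$

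*The proof is in Appendix B.*

**Remark 1.** The decay rate is limited too, even when $\xi_m\ge1$. If all roots satisfy $\operatorname{Re}s\le-\alpha$, then $\varphi'\le(n+3)/\alpha$. So (11) gives $\alpha<2(n+3)(\omega_+-\omega_-)/\pi$.

### B. Exact Optimum Without Prior Bounds

The problem in [1] places no bounds on the parameters. In that setting, even exact knowledge of the motor inertia does not help.

**Lemma 2.** *A controller that is safe on $\{\theta_1\}\times\mathbb R_>^2$ is positive real. Every positive real controller is safe on $\mathbb R_>^3$.*

*The proof is in Appendix C.*

We now construct the extremal function for general $A_1,A_2$. For an integer $m\ge1$ put

$$P(w)=(w+1)(w+\xi_m)^m,\qquad \chi(v)=\arctan v+m\arctan\frac v{\xi_m}.$$

Thus $\chi(v)=\arg P(iv)$, and $\chi(\sigma)=\pi/2$ by (13). With $w=\frac12(s/\lambda+\lambda/s)$, define

$$E_*=\frac{\sigma^2}{\kappa\,\chi'(\sigma)}\Big(\frac\lambda s-\frac s\lambda\Big)\frac{P(w)+P(-w)}{(w^2+\sigma^2)P(w)},\qquad F_*=F_0+\frac{(1-\Omega)^2E_*}{D}. \tag{14}$$

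**Lemma 3.** *The function $F_*$ has the following properties.*

1. *It is stable, and its denominator divides $q_*=(s+\lambda)(s^2+2\xi_m\lambda s+\lambda^2)^m$.*
2. *It satisfies (4), $F_*(0)=-A_2$ and $F_*(\infty)=A_1$.*
3. *For $\omega>0$ we have $\operatorname{Im}F_*(i\omega)\ge0$, and $F_*(i\omega)\ne0$ unless $\omega=1$.*

*The proof is in Appendix D.*

For the interval $(0,\infty)$ we have $A_1=R$ and $A_2=0$. Then $F_*$ also satisfies (5), so (6) turns it into a controller $C_*$.

**Theorem 2.** *Let $\Theta\subset\mathbb R_>^3$ contain $\mathbb R_>\times\{(\theta_2,\theta_3)\}$ or $\{\theta_1\}\times\mathbb R_>^2$. Put $\sigma^2=(\sqrt{1+R}-1)/2$, and let $m\ge1$.*

1. *The largest damping ratio of a controller of order at most $2m-2$ that is safe on $\Theta$ is $\min\{1,\xi_m\}$. It is attained by $C_*$.*
2. *For every $\eta>0$, the controller $C_*+\eta$ is strictly safe on $\mathbb R_>^3$. Its damping ratio tends to the optimum as $\eta\to0$.*
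3. *For even $m$, these controllers have integral action.*

*The proof is in Appendix E.*

This separates stability from identification.

**Corollary 1.** *Fix an even $m$ and $\varepsilon>0$. For each $\hat\theta\in\mathbb R_>^3$, let $C_{\hat\theta}$ be a controller from part 2, tuned for $\hat\theta$ to within $\varepsilon$ of the optimum. Apply $u=C_{\hat\theta}(r-y)$ in minimal realization, where the estimate is updated finitely many times by any rule. Then $x\to(r,r,\delta)$ exponentially from every initial state, whether or not the estimates are correct. If the last estimate is correct, the final damping ratio is within $\varepsilon$ of the optimum.*

Indeed, after the last update the loop is time-invariant, is Hurwitz and contains an integrator.

### C. Least Order With Prior Bounds

For $0<\xi<1$, the least $m$ with $\xi_m>\xi$ is

$$m(\xi)=\Big\lfloor\frac{\operatorname{arccot}\sigma}{\arctan(\sigma/\xi)}\Big\rfloor+1.$$

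In the setting of Theorem 2, $n^*$ is therefore $2m(\xi)-3$ or $2m(\xi)-2$. For a bounded interval, $F_*$ violates (5). Two additional real poles repair this.

**Theorem 3.** *Let $0<\theta_1^-<\theta_1<\theta_1^+<\infty$ and $0<\xi<1$, and take $\sigma$ from (7). Let $\Theta\subset\mathbb R_>^3$ be compact, with*

$$\theta_1^--\theta_1\le\frac{Z_{\theta'}(s)-Z_\theta(s)}{s}\le\theta_1^+-\theta_1\qquad(\theta'\in\Theta,\ s>0). \tag{15}$$

*Then some controller of order at most $2m(\xi)$ is strictly safe on $\Theta$ and has damping ratio greater than $\xi$. One more state suffices to add integral action. In particular, for the closed segment $\overline\Theta_I$,*

$$2m(\xi)-3\le n^*(\overline\Theta_I,\xi)\le2m(\xi). \tag{16}$$

*The proof is in Appendix F.*

Up to three controller states, prior bounds on the motor inertia thus act only by replacing $1+R$ with $(1+A_1)(1+A_2)$.

**Corollary 2.** *Fix $\theta_1$, $\theta_1^\pm$ and $\xi$ as in Theorem 3. Let $\Theta=[\theta_1^-,\theta_1^+]\times\Lambda$, where $\Lambda\subset(0,\vartheta]\times\mathbb R_>$ is compact and contains $(\theta_2,\theta_3)$. As $\vartheta\to0$,*

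$$n^*(\Theta,\xi)=(1+o(1))\;2\pi\xi\,\Big(\frac{\theta_2}{\theta_1-\theta_1^-}+\frac{\theta_2}{\theta_1^+-\theta_1}\Big)^{-1/2}.$$

To see this, apply Theorem 1 to the given interval. Apply Theorem 3 to the interval enlarged by $\vartheta$ on both sides, for which (15) holds. In both cases $\sigma\sim\frac12\sqrt{A_1+A_2}$ and $2m(\xi)\sim\pi\xi/\sigma$.

So no fixed order delivers a prescribed damping ratio for all light loads, however narrow the fixed interval of motor inertias is.

**Remark 2.** The exact optimum for odd orders is not determined here, nor is the exact value within (16). The bounds do not cover laws that are nonsmooth or time-varying at rest, or bounded load uncertainty with an exactly known motor inertia. The controller of Theorem 3 may have a very slow and a very fast closed-loop pole. Its purpose is to show that Theorem 1 is nearly sharp.

## IV. Numerical Examples

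The table evaluates (12) and Theorem 2 for $\Theta=\mathbb R_>^3$. The middle columns give the optimal damping ratio.

| $R$ | $n=0$ | $n=2$ | $n=4$ | $n=6$ | $n^*(\Theta,0.7)$ |
|---|---|---|---|---|---|
| 1 | 0.207 | 0.707 | 1 | 1 | 2 |
| 0.25 | 0.059 | 0.309 | 0.511 | 0.702 | 6 |
| 0.1 | 0.024 | 0.183 | 0.306 | 0.423 | 11 or 12 |
| 0.01 | 0.002 | 0.052 | 0.090 | 0.125 | 41 or 42 |

The design in [1] has order at most four, damping ratio $0.7$ and real observer poles. By (12), safety requires

$$3\arctan(\sigma/0.7)+\arctan\sigma\ge\pi/2,$$

which fails for $\kappa\le\sqrt{1.43}$. Hence, for $R\le0.43$, every fourth-order controller with that damping ratio destabilizes some drive. For $R=0.05$, some motor-inertia error smaller than 26% is enough, since that interval gives $\kappa=1+0.05/0.26<\sqrt{1.43}$.

For $n=2$ the optimal controller is a filtered PI law. In physical units, let $\omega_a=(\theta_2\theta_3)^{-1/2}$, $\omega_r=\omega_a\sqrt{1+R}$ and $\lambda=\sqrt{\omega_a\omega_r}$. Then

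$$\xi_2=\frac{\sqrt{1+R}+\sqrt R-1}{2},\qquad C_*=\theta_1\omega_r^2\,\frac{\lambda+(1+4\xi_2)s}{s\,\big(s+(1+4\xi_2)\lambda\big)}.$$

The initial drive in [1] has $\theta=(0.203,\,0.203,\,0.0026)$, which gives

$$\xi_2=\frac1{\sqrt2},\qquad C_*\approx\frac{769\,(51.8+3.83s)}{s(s+198)}.$$

On that drive, two controller states reach the target damping ratio while remaining safe for all positive parameters.

## V. Conclusion

Requiring stability under wrong, frozen estimates turns free pole placement for a two-mass drive into an explicit trade-off between damping and controller order. Without parameter bounds, the trade-off is known exactly for all even orders and is attained by passive controllers. For a bounded interval of motor inertias, the same formula with a modified inertia ratio gives the least order to within three.

## Appendix A. Proof of Lemma 1

Write $q=q_\theta$ and $N=\deg q$. We first control the argument of $F-F_0$ outside the band $[\omega_-,\omega_+]$, and then count zeros.

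**Step 1.** Put $E=M-DY$. By (3) and (9),

$$E=\frac{D\,(F-F_0)}{(1-\Omega)^2}. \tag{A1}$$

The product $h=qE$ is a polynomial. By (A1), $E$ is bounded at infinity, so $\deg h\le N$.

Both sides of (11) are continuous in $(\rho_1,\rho_2)$. It therefore suffices to prove (11) for slightly larger values of both, taken arbitrarily close to the given ones. With the correspondingly larger $A_j$, we have $R<A_1$, and (8) gives

$$F(s)\notin(-\infty,-A_2]\cup[A_1,\infty)\qquad(s\in\mathbb C_+). \tag{A2}$$

We may also arrange that $E$ has no imaginary zero. Where $D=0$, we have $E=M\ne0$. At any other zero $i\omega$, the value $Y(i\omega)$ is real. This happens for finitely many $\omega$, because $Y$ is stable and nonconstant, and so cannot be even. For each such $\omega$, $E(i\omega)$ is an affine function of $(\rho_1,\rho_2)$. It is not identically zero: its $\rho_2$-coefficient is $Y(i\omega)$, and it equals $M$ if that coefficient vanishes. So only finitely many lines have to be avoided.

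By (10) and (A1),

$$E(\pm i\omega_-)>0,\qquad E(\pm i\omega_+)<0,\qquad E(\infty)=(1-\rho_1)(R-A_1)<0. \tag{A3}$$

**Step 2.** We show that $\arg E(i\omega)$ has zero net change on each of

$$[-\infty,-\omega_+],\qquad[-\omega_-,\omega_-],\qquad[\omega_+,\infty]. \tag{A4}$$

For $0\le\Omega<\omega_-^2$,

$$0<D\le(1-\Omega)^2-\rho_2\le(1-\Omega)(1-\rho_2),$$

so $F_0\le-A_2$ by (9). For $\Omega>\omega_+^2$,

$$0<D\le(\Omega-1)^2-\rho_1\Omega^2\le\Omega(\Omega-1)(1-\rho_1),$$

so $F_0\ge A_1$.

For $\eta>0$, define $E_\eta(\omega)$ on (A4) by (A1), with $\Omega=\omega^2$ and with $F(\eta+i\omega)$ in place of $F(i\omega)$. This function is continuous and has the endpoint values (A3). By (A2) and the bounds on $F_0$, it avoids $(-\infty,0]$ on the middle interval and $[0,\infty)$ on the outer ones. Its argument therefore has zero net change on each interval. As $\eta\to0$, $E_\eta$ converges uniformly to $E(i\omega)$, which does not vanish. This proves the claim.

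**Step 3.** Suppose that (11) fails. By (10),

$$\max_{c>0}\Big(\arctan\frac{\omega_+}{c}-\arctan\frac{\omega_-}{c}\Big)=\arctan\sigma. \tag{A5}$$

Let $\psi(\omega)=\varphi(\omega)+\arctan(\omega/c)$, the argument of $p=(s+c)q$ at $i\omega$. Choose $\omega_0<\omega_-$ with $\varphi(\omega_0)\notin\frac\pi2\mathbb Z$, so close to $\omega_-$ that $\psi(\omega_+)-\psi(\omega_0)<\pi$ for every $c>0$. Then choose $c$ so that $\gamma:=\psi(\omega_0)$ lies in $\frac\pi2\mathbb Z$.

The function $\psi$ is odd and strictly increasing, and $2\gamma\in\pi\mathbb Z$. Hence $\sin(\psi-\gamma)$ has no zero on either band $\pm[\omega_-,\omega_+]$. A small change of $\gamma$ preserves this and also excludes zeros at $\pm\infty$. The total increase of $\psi$ is $(N+1)\pi$. So $\sin(\psi-\gamma)$ has exactly $N+1$ real zeros, all interior to the intervals (A4).

Consider the real polynomial

$$V(\omega)=\operatorname{Im}\big[e^{-i\gamma}(c+i\omega)h(i\omega)\big]=|p(i\omega)E(i\omega)|\,\sin\big(\psi-\gamma+\arg E\big).$$

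Its degree is at most $N+1$. On each interval (A4), $\arg E$ starts and ends at the same multiple of $\pi$. By the intermediate value theorem, $V$ has at least as many zeros there as $\sin(\psi-\gamma)$. This gives $N+1$ zeros.

By (A3), $V$ takes nonzero values of opposite sign at the two ends of each band. This gives two more zeros, which is impossible for a nonzero polynomial of degree at most $N+1$. ∎

## Appendix B. Proof of Theorem 1

By (A5), a real root contributes at most $\arctan\sigma$ to the left side of (11).

A complex pair gives a factor $s^2+2\zeta\omega_0s+\omega_0^2$ with $\xi\le\zeta<1$. At $s=i\omega_0e^\ell$ its argument is $\pi/2+\arctan(\zeta^{-1}\sinh\ell)$. The derivative with respect to $\ell$ is

$$\frac{\zeta\cosh\ell}{\cosh^2\ell-(1-\zeta^2)},$$

which is even and decreases with $|\ell|$. Among intervals of length $2\tau$, the increase is therefore largest on $[-\tau,\tau]$. There it equals $2\arctan(\sigma/\zeta)\le2\arctan(\sigma/\xi)$.

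There are at most $2m+j$ roots, and $\arctan\sigma\le\arctan(\sigma/\xi)$. Thus

$$\varphi(\omega_+)-\varphi(\omega_-)\le2m\arctan(\sigma/\xi)+j\arctan\sigma.$$

Lemma 1 gives (12). For $j=1$, (12) rearranges to (13). ∎

## Appendix C. Proof of Lemma 2

Let $G=\theta_1s+C$. Safety on $\{\theta_1\}\times\mathbb R_>^2$ implies that, for $s\in\mathbb C_+$,

$$G(s)\ne-\Big(\theta_3's+\frac1{\theta_2's}\Big)^{-1}\qquad\text{for all }\theta_2',\theta_3'>0.$$

For real $s$, the bracket takes every positive value. For nonreal $s$, it takes every nonzero value whose argument is smaller in modulus than $|\arg s|$.

Thus $G$ omits $(-\infty,0)$. By the open mapping theorem, it has no zero or pole in $\mathbb C_+$. Moreover, $|\arg G(s)|\le\pi-|\arg s|$. The bounded harmonic function $\arg G$ therefore has boundary limit values in $[-\pi/2,\pi/2]$, except possibly at $0$ and $\infty$. The maximum principle for bounded harmonic functions allows finitely many exceptional points, so $G$ is positive real. Removing its pole at infinity shows that $C$ is positive real.

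Conversely, let $C$ be positive real. Then no factor of

$$q_{\theta'}=(1+\theta_2'\theta_3's^2)\,a\,(Z_{\theta'}+C) \tag{A6}$$

vanishes in $\mathbb C_+$, because $\operatorname{Re}Z_{\theta'}>0$ there. ∎

## Appendix D. Proof of Lemma 3

**Step 1.** Since $\chi(\sigma)=\pi/2$, the polynomial $P(w)+P(-w)$ is divisible by $w^2+\sigma^2$. Also,

$$w+1=\frac{(s+\lambda)^2}{2\lambda s},\qquad w+\xi_m=\frac{s^2+2\xi_m\lambda s+\lambda^2}{2\lambda s}.$$

The factor $\lambda/s-s/\lambda$ cancels one power of $s+\lambda$. As $s\to0$ or $s\to\infty$, we have $E_*=O(1/w)$. Hence the denominator of $E_*$ divides $q_*$, and $E_*(0)=E_*(\infty)=0$.

For $s=i\omega$ with $\omega>0$, write $w=iv$, where $v=\frac12(\omega/\lambda-\lambda/\omega)$. With $K=4\sigma^2/(\kappa\chi'(\sigma))>0$,

$$E_*=iK\sqrt{1+v^2}\;e^{-i\chi(v)}\frac{\cos\chi(v)}{v^2-\sigma^2},\qquad D=4(1-\rho_1)\lambda^2\omega^2(v^2-\sigma^2). \tag{A7}$$

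As $v\to\pm\sigma$, the quotient $\cos\chi/(v^2-\sigma^2)$ tends to $-\chi'(\sigma)/(2\sigma)$. Therefore

$$E_*(i\omega_\pm)=\mp\frac{2\sigma\sqrt{1+\sigma^2}}{\kappa}=\mp\sqrt{1-\kappa^{-2}}.$$

By (10) and conjugation, $E_*-M$ vanishes at the four simple zeros of $D$ in the variable $s$. Now

$$F_*=(1-\Omega)+(1-\Omega)^2\,\frac{E_*-M}{D}.$$

This proves (4) and the statement about the denominator. By (14), $F_*$ agrees with $F_0$ at $0$ and $\infty$. Parts 1 and 2 follow.

**Step 2.** The function $F_0$ is real on the imaginary axis, so (A7) gives

$$\operatorname{Im}F_*(i\omega)=\frac{K\sqrt{1+v^2}\,(1-\omega^2)^2}{4(1-\rho_1)\lambda^2\omega^2}\Big(\frac{\cos\chi(v)}{v^2-\sigma^2}\Big)^2\ge0.$$

If this vanishes at some $\omega\ne1$, then $v\ne\pm\sigma$ and $\cos\chi(v)=0$. At such a point $E_*=0$, so $F_*=F_0\ne0$ by (9). ∎

## Appendix E. Proof of Theorem 2

**Step 1.** By Lemma 2, in either case a controller safe on $\Theta$ is safe on $\Theta_I$ with the interval $(0,\infty)$. Theorem 1 gives the upper bound.

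By Lemma 3 and (6), $C_*$ has order at most $2m-2$, and its closed-loop polynomial divides $q_*$. Its damping ratio is therefore at least $\min\{1,\xi_m\}$.

The function $F_*/(\theta_2s)$ is stable. Its real part on the imaginary axis is $\operatorname{Im}F_*(i\omega)/(\theta_2\omega)\ge0$. So it is positive real, and so is its reciprocal $Z_\theta+C_*$. By (4) and (5), $Z_\theta$ is the sum of the principal parts of this reciprocal at $\pm i$ and $\infty$. Thus $C_*$ is positive real, and it is safe by Lemma 2. This proves part 1.

**Step 2.** By (2) and coprimality of $a$ and $b$, every root of $q_{\theta'}$ is either a zero of $Z_{\theta'}+C$ or a common pole of $Z_{\theta'}$ and $C$.

For $C=C_*+\eta$, the real part of $Z_{\theta'}+C$ is at least $\eta$ wherever it is finite in $\overline{\mathbb C}_+$. By (4), (6) and part 3 of Lemma 3, $C$ has no nonzero imaginary pole, so there is no common pole. Hence $q_{\theta'}$ is Hurwitz. Continuity of the roots in $\eta$ completes part 2.

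For even $m$, the degree of $P$ is odd, so $(P(w)+P(-w))/P(w)=O(1/w)$. Then $E_*=O(s^2)$ at zero. Since $\rho_2=0$, also $F_0=O(s^2)$. By (6), $C_*$ has a pole at zero. ∎

## Appendix F. Proof of Theorem 3

The lower bound in (16) follows from (13) with $m(\xi)-1$ in place of $m$. It is trivial if $m(\xi)=1$. For the construction, put $m=m(\xi)$ and $N=2m+1$.

**Step 1.** We first make the inequalities strict. Apply Lemma 3 with slightly smaller $A_1,A_2$. This gives a function $F_*$ whose denominator divides a polynomial $q_*$ of degree $N$ and damping ratio greater than $\xi$. In terms of the original $A_j$,

$$-A_2<F_*(0)<0,\qquad R<F_*(\infty)<A_1. \tag{A8}$$

Consider the map $f\mapsto\operatorname{Im}\big(f(i\omega)\overline{q_*(i\omega)}\big)$. It sends real polynomials of degree at most $N$ to odd real polynomials of degree at most $2N-1$. Its kernel is spanned by $q_*$, since a stable function that is real on the imaginary axis is constant. The two spaces have dimensions $N+1$ and $N$, so the map is onto.

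Hence some $H=f/q_*$ satisfies

$$\operatorname{Im}H(i\omega)=\frac{\omega(1-\omega^2)^2}{|q_*(i\omega)|^2}.$$

After subtracting a real constant, $H=c(s^2+1)+O((s^2+1)^2)$ at $\pm i$, with $c$ real. Fix a small $\varepsilon>0$ and put

$$F_1=\frac{F_*+\varepsilon H}{1+\varepsilon c}.$$

Then $F_1$ satisfies (4) and (A8). The quotient $\operatorname{Im}F_1(i\omega)/(1-\omega^2)^2$ is positive for every $\omega>0$, including $\omega=1$ by continuous extension. By the maximum principle, $\operatorname{Im}F_1>0$ in the open first quadrant. The Cauchy–Riemann equations then show that $F_1$ increases along $[0,\infty]$. So its values there lie in $(-A_2,A_1)$.

**Step 2.** Put $W_1=1/F_1$, $U=W_1-1/(s^2+1)$ and $L_{\theta'}=(Z_{\theta'}-Z_\theta)/(\theta_2s)$. Then

$$W_1+L_{\theta'}=U+\frac{\theta_1'-\theta_1}{\theta_2}+\frac{\theta_2'}{\theta_2(1+\theta_2'\theta_3's^2)}. \tag{A9}$$

By (4) and Step 1, $U$ is finite on the positive imaginary axis, and $\operatorname{Im}U<0$ there. At every point of $[0,\infty]$, the upper limit of $\operatorname{Im}U$ from the quadrant is at most zero, because $\operatorname{Im}W_1<0$ inside. So $\operatorname{Im}U<0$ in the quadrant. The last term of (A9) has nonpositive imaginary part there. By conjugation, (A9) has no nonreal zero in $\overline{\mathbb C}_+$.

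On $[0,\infty]$, $W_1$ avoids $[-1/A_2,\,1/A_1]$, while $-L_{\theta'}$ lies in that interval by (15). So (A9) has no zero there either. By (A8), it is negative at $0$ and positive at $\infty$.

The terms of (A9) have no common pole. It is therefore a continuous map from the compact set $(\overline{\mathbb C}_+\cup\{\infty\})\times\Theta$ to the Riemann sphere. Hence there are $d>0$ and $0<r_0<1$ such that, for all $s\in\overline{\mathbb C}_+$ and $\theta'\in\Theta$,

$$\begin{aligned}|W_1+L_{\theta'}|&\ge d,\\ \operatorname{Re}(W_1+L_{\theta'})&\le-d\quad\text{if }|s|\le r_0,\\ \operatorname{Re}(W_1+L_{\theta'})&\ge d\quad\ \ \text{ if }|s|\ge1/r_0.\end{aligned}\tag{A10}$$

**Step 3.** Let $\beta=1/R-W_1(\infty)$, which is positive by (A8). For small $\eta>0$ define

$$W=W_1-\frac\eta s+\beta\,\frac{\eta s}{1+\eta s}.$$

Then $F=1/W$ satisfies (4) and (5), and $\deg F\le\deg F_1+2$.

As $\eta\to0$, $\deg F_1$ zeros of $W$ approach the poles of $F_1$. Two further zeros are located by the limits

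$$W(\eta\hat s)\to W_1(0)-\frac1{\hat s},\qquad W(\hat s/\eta)\to\frac{W_1(\infty)+\hat s/R}{1+\hat s}.$$

Each limit has one simple negative zero. This accounts for all zeros of $W$. For small $\eta$, $F$ is therefore stable, and (6) gives a controller $C$ of order at most $2m$ and damping ratio greater than $\xi$.

Next, $W+L_{\theta'}$ has no zero in $\overline{\mathbb C}_+$ for small $\eta$, uniformly on $\Theta$. This follows from (A10) in three regions.

- For $|s|\le r_0$, the first correction to $W_1$ has nonpositive real part, and the second is $O(\eta)$.
- For $|s|\ge1/r_0$, the second correction has nonnegative real part, and the first is $O(\eta)$.
- In between, both corrections are $O(\eta)$.

Thus $Z_{\theta'}+C=\theta_2s(W+L_{\theta'})$ has no zero in $\overline{\mathbb C}_+$, its value at $s=0$ being $-\theta_2\eta$. Since $U$ has no imaginary pole, neither has $C$. As in Appendix E, $q_{\theta'}$ is Hurwitz for all $\theta'\in\Theta$.

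For integral action, add $-\eta^3/s^2$ to $W$. This raises the degree by one and gives $C$ a pole at zero. The new zero of $W$ is negative, because $\eta W(\eta^2\hat s)\to-(1+\hat s)/\hat s^2$. For $|s|\ge\eta^{5/4}$, the added term is $O(\eta^{1/2})$, so the preceding estimates persist. For $|s|\le\eta^{5/4}$ in $\overline{\mathbb C}_+$, we have $|\eta/s+\eta^3/s^2|\ge\eta^{-1/4}$, while all other terms are bounded. Strict safety is therefore preserved. ∎
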